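# A SHORT PROOF OF THE CLARKE-LEDYAEV MULTIDIRECTIONAL MEAN VALUE INEQUALITY FOR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the Hamamdjiev-Zlateva mean value inequality, which compares the values of a lower semicontinuous, bounded below convex function on two closed, bounded, convex subsets of a Banach space. One of the sets is compact, and the function is bounded on at least one of them. The proof uses Ekeland's principle once and the sum rule of Convex Analysis once.

**Key words:** *convex function, multidirectional mean value inequality, Ekeland variational principle*

**Mathematics Subject Classification:** *49J52, 49J53, 49K27*

## 1 Introduction

In 1994 F. Clarke and Y. Ledyaev [4] showed that a single generalized gradient of a locally Lipschitz function can estimate its increment between two closed, bounded, convex sets, one of them compact, in all directions joining the sets. The relation of this result to Fenchel duality and sandwich theorems is studied in [9, 10]. Variants for lower semicontinuous functions can be found in [1, 6, 7]. In particular, [7] gives a simplified proof for a point and a set. The paper [6] treats two sets without compactness, but it estimates the difference of the infima of a subgradient over the two sets, rather than its value at every $a-b$.

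M. Hamamdjiev and N. Zlateva [8] obtained the inequality in its original form for convex functions which need not be locally Lipschitz. The purpose of this note is to give a direct proof of their result, which reads as follows.

**Theorem 1.1** ([8, Theorem 1.1])**.** *Let $A$ and $B$ be non-empty, closed, bounded, convex subsets of a Banach space $X$, with $A$ compact. Let $f:X\to\mathbb{R}\cup\{+\infty\}$ be convex, lower semicontinuous and bounded below, and let $\varepsilon,\delta>0$.*

(a) *If $f$ is bounded on $A$, then there are $z\in[A,B]+\delta\mathbb{B}$ and $p\in\partial f(z)$ with*

$$\inf_A f-\sup_B f<\langle p,a-b\rangle+\varepsilon,\quad\forall a\in A,\ \forall b\in B.$$

(b) *If $f$ is bounded on $B$, then there are $w\in[A,B]+\delta\mathbb{B}$ and $q\in\partial f(w)$ with*

$$\underline{\inf}_B f-\sup_A f<\langle q,b-a\rangle+\varepsilon,\quad\forall a\in A,\ \forall b\in B,$$

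*where $\underline{\inf}_B f:=\lim_{\gamma\downarrow0}\inf_{B+\gamma\mathbb{B}}f$.*

The proof in [8] applies the Clarke-Ledyaev theorem to Lipschitz approximations of $f$. It converts their subgradients into approximate subgradients of $f$, and then corrects these by the Brøndsted-Rockafellar theorem [3]. Parts (a) and (b) are proved separately, each in two cases.

Our observation is that for a convex function *one of the two sets can be ignored*. A tangent to $f$ lies below $f$ everywhere, so on $B$ it is automatically at most $\sup_B f$. For (a) it is therefore enough to find a tangent which on $A$ stays above $\inf_A f-\varepsilon$. Such a tangent exists at a point given by Ekeland's principle for $f$ on a small neighbourhood of $A$. The same argument gives (b). No approximation of $f$, no earlier mean value theorem and no distinction of cases is needed.

The tools are classical. Ekeland's principle followed by the sum rule is the usual way to prove the Brøndsted-Rockafellar theorem, see [11, Section 3], so our prerequisites are a part of those of [8]. The separation of an epigraph from a bounded convex set by a tangent hyperplane has been studied by G. Beer [2] and S. Simons [12], and Proposition 3.1 below is a statement of that kind. Our contribution is the reduction of Theorem 1.1 to such a statement, together with the short argument that results.

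Section 2 fixes the notation and states the two tools. Section 3 contains the proof, and Section 4 gives two examples and a remark on the assumptions.

## 2 Preliminaries and Notations

Throughout, $(X,\|\cdot\|)$ is a real Banach space with closed unit ball $\mathbb{B}$, dual $X^*$ and duality pairing $\langle\cdot,\cdot\rangle$. For non-empty sets $A,B,C\subseteq X$ and $\gamma>0$ we write

$$[A,B]:=\{\lambda a+(1-\lambda)b: a\in A,\ b\in B,\ \lambda\in[0,1]\},\qquad C_\gamma:=C+\gamma\mathbb{B}.$$

Note that $[A,B]$ contains both $A$ and $B$.

For $f:X\to\mathbb{R}\cup\{+\infty\}$ we set $\operatorname{dom}f:=\{x:f(x)<+\infty\}$, and call $f$ *proper* if this set is non-empty. The *subdifferential* of a convex function $f$ at $z\in\operatorname{dom}f$ is

$$\partial f(z):=\{p\in X^*:\langle p,x-z\rangle\le f(x)-f(z),\ \forall x\in X\},$$

and it is empty at all other points. Since $\inf_{C_\gamma}f$ does not decrease as $\gamma\downarrow0$,

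$$\underline{\inf}_C f:=\lim_{\gamma\downarrow0}\inf_{C_\gamma}f=\sup_{\gamma>0}\inf_{C_\gamma}f.$$

This number lies between $\inf_X f$ and $\inf_C f$. Hence it is finite if $f$ is bounded below and $C$ meets $\operatorname{dom}f$.

We use two textbook results. The first is the weak form of Ekeland's principle.

**Theorem 2.1** (Ekeland [5])**.** *Let $K\subseteq X$ be closed, and let $f:K\to\mathbb{R}\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. Then for every $\eta>0$ there is $z\in K$ with $f(z)<+\infty$ and*

$$f(z)\le f(x)+\eta\|x-z\|,\quad\forall x\in K.$$

The second is the sum rule, a consequence of the Hahn-Banach separation theorem.

**Theorem 2.2** (Moreau-Rockafellar, see [11, Section 3])**.** *Let $f,g:X\to\mathbb{R}\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $g$ be finite and continuous at some point of $\operatorname{dom}f$. Then $\partial(f+g)=\partial f+\partial g$. In particular, if $z$ minimizes $f+g$, then there is $p\in\partial f(z)$ with $-p\in\partial g(z)$.*

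## 3 Proof of Theorem 1.1

Both parts follow from a statement about a single set.

**Proposition 3.1.** *Let $f:X\to\mathbb{R}\cup\{+\infty\}$ be convex, lower semicontinuous and bounded below, and let $C\subseteq X$ be a bounded convex set which meets $\operatorname{dom}f$. Then for all $\varepsilon,\delta>0$ there are $z\in C_\delta$ and $p\in\partial f(z)$ such that*

$$\underline{\inf}_C f-f(x)<\langle p,c-x\rangle+\varepsilon,\quad\forall c\in C,\ \forall x\in X.\tag{3.1}$$

*Proof.* Choose $\gamma\in(0,\delta]$ with $\inf_{C_\gamma}f>\underline{\inf}_C f-\varepsilon/2$, and let $K$ be the closure of $C_{\gamma/2}$. The set $K$ is closed, bounded and convex, and $C\subseteq\operatorname{int}K\subseteq K\subseteq C_\gamma$. Choose $\eta>0$ with $\eta\operatorname{diam}K\le\varepsilon/2$.

Theorem 2.1, applied to $f$ on $K$, gives a point $z\in K\subseteq C_\delta$ which minimizes $f+g$ on $X$, where

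$$g(x):=\begin{cases}\eta\|x-z\|,& x\in K,\\ +\infty,& x\notin K.\end{cases}$$

The function $g$ is convex and lower semicontinuous. It is finite and continuous at every point of $C\subseteq\operatorname{int}K$, hence at some point of $\operatorname{dom}f$. By Theorem 2.2 there is $p\in\partial f(z)$ with $-p\in\partial g(z)$. Thus, for all $x\in X$ and $c\in C$,

$$\langle p,x-z\rangle\le f(x)-f(z),\qquad \langle p,z-c\rangle\le g(c)-g(z)=\eta\|c-z\|\le\varepsilon/2.$$

Adding these inequalities we get

$$f(z)-f(x)\le\langle p,c-x\rangle+\varepsilon/2.$$

Since $z\in C_\gamma$, we have $f(z)>\underline{\inf}_C f-\varepsilon/2$, and (3.1) follows. □

*Proof of Theorem 1.1.* (a) Proposition 3.1 with $C=A$ gives $z\in A_\delta\subseteq[A,B]+\delta\mathbb{B}$ and $p\in\partial f(z)$ such that

$$\underline{\inf}_A f-\sup_B f\le\underline{\inf}_A f-f(b)<\langle p,a-b\rangle+\varepsilon,\quad\forall a\in A,\ \forall b\in B.$$

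It remains to check that $\inf_A f\le\underline{\inf}_A f$. Take $x_n\in A_{1/n}$ with $f(x_n)\le\underline{\inf}_A f+1/n$. As $A$ is compact, a subsequence of $\{x_n\}$ converges to some $a_0\in A$. By lower semicontinuity, $\inf_A f\le f(a_0)\le\underline{\inf}_A f$.

(b) Proposition 3.1 with $C=B$ gives $w\in B_\delta\subseteq[A,B]+\delta\mathbb{B}$ and $q\in\partial f(w)$ such that

$$\underline{\inf}_B f-\sup_A f\le\underline{\inf}_B f-f(a)<\langle q,b-a\rangle+\varepsilon,\quad\forall a\in A,\ \forall b\in B.\qquad\square$$

Both chains remain valid when the supremum is $+\infty$, since their left-hand side is then $-\infty$.

## 4 Examples

We first show that Proposition 3.1 needs both the enlargement and the boundedness of $C$.

**Example 4.1.** Let $X=\mathbb{R}$ and $C=\{1\}$. Let $f(x)=-\sqrt{1-x^2}$ for $|x|\le1$, and $f(x)=+\infty$ otherwise. Then $\partial f(1)=\varnothing$, so one cannot take $\delta=0$. With $A=B=C$ the same applies to Theorem 1.1.

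**Example 4.2.** Let $X=C=\mathbb{R}$ and $f(x)=e^x$. Every subgradient $p$ of $f$ is positive. For $x=0$ inequality (3.1) reads $-1<pc+\varepsilon$, which fails as $c\to-\infty$.

**Remark 4.3.** Several other assumptions of Theorem 1.1 can be relaxed with the same proof. We describe this for (a). Part (b) is symmetric and uses no compactness.

(i) The pair $(z,p)$ does not depend on $B$, and $z$ lies within $\delta$ of $A$ itself. Thus $B$ may be any non-empty set.

(ii) Instead of $f$ being bounded on $A$, it suffices that $f$ is finite at one point of $A$.

(iii) Compactness of $A$ serves only to replace $\underline{\inf}_A f$ by $\inf_A f$.

(iv) A lower bound for $f$ is needed only on the bounded set $A_\delta$. There it holds automatically, because a proper, convex, lower semicontinuous function has a continuous affine minorant.
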